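# NONPARAMETRIC DENSITY ESTIMATION BY DUALITY WITH OPTIMAL LOCAL GENERATORS

Claude

*Autonomous unpublished manuscript*

The bi-orthogonal density estimator projects a sample of size $N$ onto the shifts of a B-spline of order $p$. We determine the smallest mean integrated squared error (MISE), averaged over the origin of the grid, that *any* generator with the same support length $m=p+1$ can achieve. For fixed $m$ and every density with $m$ square-integrable derivatives, we find the exact constant and attain it with a data-driven estimator. For $p\ge1$ it is strictly smaller than the exact B-spline constant. For densities whose characteristic function decays like $\exp(-b|\xi|^r)$, we find the exact rate at every order. When $m\le\log N$, it is smaller than the B-spline rate by the factor $\min\{m,(\log N)/m\}$. For these densities we also characterize the exact constant when $m/\log N$ has a positive limit.

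## 1. INTRODUCTION

Local basis estimators summarize a sample by a short list of coefficients, only a few of which enter the estimate at any point. Cui, Kirkby, and Nguyen (2019), henceforth CKN, compute these coefficients from the dual of a B-spline basis. Their main result, Proposition 2.4, bounds the MISE at order $p$ and bandwidth $h$ asymptotically by

$$
\frac{\theta_pR(\widetilde\varphi)}{Nh}+\bar C_p\|f^{(p+1)}\|_2^2\,h^{2(p+1)}. \tag{1}
$$

Here $\bar C_p=\sum_{k\ne0}(2\pi k)^{-2(p+1)}$, and $\theta_pR(\widetilde\varphi)$ is about $2.3$, $5.7$ and $9.9$ for $p=1,2,3$. They assume $f^{(p+1)}\in L^2$, four bounded derivatives, and three integrable ones. They observe that the rate approaches $N^{-1}$ as $p$ increases, and they leave the optimal choice of basis functions as an open direction.

For B-splines of a fixed order, the sharp form of (1) is known: the variance constant equals one (see Huang, 1999). Giné and Nickl (2010) study spline projections in sup-norm loss, and Kirkby, Leitao, and Nguyen (2023) survey later developments. An improvement on the sharp form of (1) at the same order therefore requires a different generator.

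Generators have been optimized in signal processing. Blu, Thévenaz, and Unser (2001) minimize the approximation constant among minimally supported generators that reproduce polynomials. Delgado-Gonzalo, Thévenaz, and Unser (2012) describe those that reproduce exponentials. Jacob (2009) fits a generator to a given spectrum numerically, and Barnett (2021) analyzes aliasing for particular windows of growing support. We use the first two constructions. We are not aware of a determination of the best statistical risk over all generators, at either a fixed or a growing order.

Write $m=p+1$, and let $R_{N,m}$ be the smallest MISE, averaged over the grid origin, among all bandwidths and all generators of support length $m$. This article makes three contributions.

1. For fixed $m$ and every density in the Sobolev space $H^m$, we obtain the exact asymptotics of $R_{N,m}$ and attain them from the data. For $m\ge2$ the constant is strictly below the sharp B-spline constant, and their ratio is $O(1/m)$ uniformly in the density.

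2. Suppose that the characteristic function decays like $\exp(-b|\xi|^r)$, in the sense of Assumption 1 below. Then, uniformly in $1\le m\le\log N$,
$$
R_{N,m}\asymp\frac{m^{1/r}}{\min\{m,(\log N)/m\}}\,N^{-\frac{2m}{2m+1}} .
$$
B-splines have the same rate without the denominator.

3. Under the same assumption, when $m/\log N\to\kappa>0$, we identify the exact constant as the solution of a variational problem. For finite normal mixtures, B-splines match the best kernel estimator if and only if $\kappa\ge1/2$, whereas $\kappa\ge1/4$ suffices for the best generator.

Optimality refers throughout to projection estimators on a uniform grid with a given support length. The results for growing order use knowledge of the density to tune the estimator.

Sections 1.1 and 1.2 set out the framework, and Section 2 states the results on the MISE. Section 3 treats the selection of the generator and bandwidth, and Section 4 concludes. Proofs are in the Appendix.

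### 1.1. Basis Duality and Projection

Let $X_1,\dots,X_N$ be i.i.d. with density $f\in L^2(\mathbb R)$, and write $\hat g(\omega)=\int g(x)e^{i\omega x}dx$. For a nonzero, real, compactly supported $\varphi\in L^2$, put

$$
\Phi(\omega)=\sum_{k\in\mathbb Z}|\hat\varphi(\omega+2\pi k)|^2,\qquad E_\varphi(\omega)=1-\frac{|\hat\varphi(\omega)|^2}{\Phi(\omega)} . \tag{2}
$$

The function $\Phi$ is a trigonometric polynomial, $0\le E_\varphi\le1$, and $\int(1-E_\varphi)=2\pi$.

Given a bandwidth $h$ and an origin $x_1$, let $\varphi_k(x)=h^{-1/2}\varphi((x-x_1)/h-k)$, and let $\mathcal M$ be the closed span of these functions. If $\varphi^\perp$ has transform $\hat\varphi/\sqrt\Phi$, then $\{\varphi^\perp_k\}$ is an orthonormal basis of $\mathcal M$. The estimator is

$$
\bar f(x)=\sum_{k\in\mathbb Z}\Big(\frac1N\sum_{n=1}^N\varphi_k^\perp(X_n)\Big)\varphi_k^\perp(x). \tag{3}
$$

When $\Phi>0$ everywhere, $\varphi$ generates a Riesz basis with dual $\widetilde\varphi$. In that case (3) equals the bi-orthogonal estimator $\sum_k\big(N^{-1}\sum_n\widetilde\varphi_k(X_n)\big)\varphi_k$ of CKN.

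### 1.2. Compactly Supported Generators

DEFINITION 1. *The class $\mathcal G_m$ consists of all nonzero real $\varphi\in L^2$ supported in $[-m/2,m/2]$. A generator is* regular *if it is bounded, symmetric, and generates a Riesz basis.*

At most $m$ basis functions overlap at almost every point. The B-spline $\varphi^{[p]}$, whose transform is $\operatorname{sinc}^m(\omega/2)$ with $\operatorname{sinc}x=\sin x/x$, is a regular member of $\mathcal G_m$. Our lower bounds cover the whole class, and our upper bounds use regular generators.

Let $\mathrm{MISE}(\varphi,h)$ be the average of $\mathbb E\|\bar f-f\|_2^2$ over $x_1\in[0,h)$. This is the risk when the origin is drawn at random. Define

$$
R_{N,m}=\inf_{\varphi\in\mathcal G_m,\ h>0}\mathrm{MISE}(\varphi,h),\qquad R^{\rm spl}_{N,m}=\inf_{h>0}\mathrm{MISE}(\varphi^{[p]},h).
$$

The minimizing generator may depend on both $N$ and $f$. Some variation of the origin is necessary, since otherwise a compactly supported $f$ could serve as its own generator.

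## 2. PROJECTED DENSITY ESTIMATOR

### 2.1. Integrated Variance and Bias

Put $d\sigma(\xi)=|\hat f(\xi)|^2d\xi/2\pi$ and

$$
B(\varphi,h)=\int E_\varphi(h\xi)\,d\sigma(\xi),\qquad \tau(h)=\sigma\{|\xi|>\pi/h\}.
$$

We start from a statistical form of the error formulas of de Boor, DeVore, and Ron (1994) and Blu and Unser (1999).

PROPOSITION 2.1. *Let $f\in L^2$ be a density, $\varphi\in\mathcal G_m$, and $h>0$. Then*

$$
\mathrm{MISE}(\varphi,h)=\frac1{Nh}-\frac{\|f\|_2^2}{N}+\Big(1+\frac1N\Big)B(\varphi,h). \tag{4}
$$

*If $f$ has finite total variation $\mathrm{TV}(f)$, then for every origin*

$$
\mathbb E\|\bar f-f\|_2^2\le\frac1{Nh}+\frac{\mathrm{TV}(f)}N+\Big(\sqrt{B(\varphi,h)}+\sqrt{\tau(h)}\Big)^2. \tag{5}
$$

**Proof.** See Appendix. ■

### 2.2. Asymptotic MISE at a Fixed Order

Let $f\in H^m$. Let $q_m$ be the monic orthogonal polynomial of degree $m$ for $\sigma$. Its zeros $\xi_1,\dots,\xi_m$ are real and symmetric about zero. Set

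$$
\Delta_m=\int q_m^2\,d\sigma=\min_{a_0,\dots,a_{m-1}}\Big\|f^{(m)}+\sum_{j<m}a_jf^{(j)}\Big\|_2^2>0 .
$$

Let $\mathcal L$ be the Legendre polynomial of degree $m$ on $[0,1]$, scaled to have leading coefficient $1/m!$. Put

$$
\gamma_m^2=\int_0^1\mathcal L^2=\frac{(m!)^2}{(2m)!\,(2m+1)!},\qquad
Q_m(\omega)=\sum_{0\le2j<m}(-1)^j\Big[\mathcal L^{(m-1-2j)}\Big]_0^1\,\omega^{2j}.
$$

Thus $Q_1=Q_2=1$, $Q_3=1-\omega^2/60$, and $Q_4=1-\omega^2/42$. The pair $(\gamma_m,Q_m)$ is due to Blu et al. (2001). We combine it with the zeros of $q_m$, and define $\varphi^*_h\in\mathcal G_m$ by

$$
\hat\varphi_h^*(\omega)=Q_m(\omega)\prod_{j=1}^m\operatorname{sinc}\frac{\omega-h\xi_j}{2}. \tag{6}
$$

PROPOSITION 2.2. *Fix $m\ge1$, and let $f\in H^m$ be a density. As $N\to\infty$, the following hold.*

(*i*) *The optimal risk satisfies*

$$
R_{N,m}\sim\frac{2m+1}{2m}\big(2m\,\gamma_m^2\Delta_m\big)^{\frac1{2m+1}}N^{-\frac{2m}{2m+1}}. \tag{7}
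$$

(*ii*) *It is attained asymptotically by $\varphi_h^*$, which is regular for small $h$, at the bandwidth*

$$
h^*=\big(2m\,\gamma_m^2\Delta_mN\big)^{-\frac1{2m+1}}. \tag{8}
$$

(*iii*) *The ratio to the best B-spline risk satisfies*

$$
\frac{R_{N,m}}{R^{\rm spl}_{N,m}}\to\bigg(\frac{\gamma_m^2}{\bar C_p}\cdot\frac{\Delta_m}{\|f^{(m)}\|_2^2}\bigg)^{\frac1{2m+1}}. \tag{9}
$$

*For $m\ge2$ this limit is strictly less than one. It is at most $(\gamma_m^2/\bar C_p)^{1/(2m+1)}$, which is asymptotic to $\pi e/(2m)$ as $m\to\infty$.*

**Proof.** See Appendix. ■

**Remark 1.** For odd $m$, zero is one of the $\xi_j$, and a multiple of $\varphi_h^*$ is a partition of unity. For even $m$ we dispense with that property. The generators constructed in Section 2.3 all have it.

### 2.3. Asymptotic MISE at a Growing Order

**Assumption 1.** For some $r,b\in(0,\infty)$, we have $\limsup_{|\xi|\to\infty}|\xi|^{-r}\log|\hat f(\xi)|\le-b$. Moreover, $T^{-r}\log|\hat f(Tx)|\to-b|x|^r$ in Lebesgue measure on $[-1,1]$ as $T\to\infty$.

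Student densities satisfy this assumption with $r=1$. The Merton and Kou jump diffusions satisfy it with $r=2$. So do finite normal mixtures, because a nonzero trigonometric sum is small only on a set of small density. Write

$$
T_N=\Big(\frac{\log N}{2b}\Big)^{1/r}.
$$

Under Assumption 1, the formula of Watson and Leadbetter (1963) shows that the best convolution kernel estimator has MISE asymptotic to $T_N/(\pi N)$.

To state the constant at logarithmic order, fix $0<\Omega<\pi$. Let $I=[-\Omega,\Omega]$, $F=\bigcup_{k\ne0}(I+2\pi k)$, and $g_\Omega(\omega)=1-|\omega/\Omega|^r$. For $t\in F$, let $\bar t\in I$ be its residue modulo $2\pi$. For a measure $\nu$ on $F$, let $\bar\nu$ be its image under $t\mapsto\bar t$.

DEFINITION 2. *A finite symmetric measure $\nu\ge0$ on $F$ with $\int\log|t|\,d\nu<\infty$ is $\Omega$-*admissible *if the function*

$$
V(z)=\int\log\Big|\frac{z-t}{z-\bar t}\Big|\,d\nu(t)
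$$

*satisfies $V(z)\ge0$ and $\sum_kV(z+2\pi k)\le1$ for all nonreal $z$.*

Define

$$
C_r(\Omega)=\sup_{\nu\text{ admissible}}\int g_\Omega\,d\bar\nu,\qquad
C_r^{\rm spl}(\Omega)=\sup_{0<\omega<\Omega}\frac{g_\Omega(\omega)}{\log(2\pi/\omega-1)} .
$$

Let $\Omega_r(\kappa)=\sup\{\Omega\in(0,\pi):C_r(\Omega)\le2\kappa\}$, and define $\Omega_r^{\rm spl}(\kappa)$ in the same way from $C_r^{\rm spl}$.

PROPOSITION 2.3. *Let Assumption 1 hold, and let $m/\log N\to\kappa\in(0,\infty]$.*

(*i*) *We have $0<\Omega_r^{\rm spl}(\kappa)\le\Omega_r(\kappa)\le\pi$, and*

$$
R_{N,m}\sim\frac{T_N}{\Omega_r(\kappa)N},\qquad R_{N,m}^{\rm spl}\sim\frac{T_N}{\Omega^{\rm spl}_r(\kappa)N}. \tag{10}
$$

(*ii*) *For $r\ge1$, we have $\Omega_r^{\rm spl}(\kappa)=\pi$ if and only if $\kappa\ge r/4$.*

(*iii*) *We have $\Omega_2(\kappa)=\pi$ for $\kappa\ge1/4$, and $\Omega_1(\kappa)=\pi$ for $\kappa\ge0.18$.*

**Proof.** See Appendix. ■

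The next result covers every order between the fixed and logarithmic ones.

PROPOSITION 2.4. *Let Assumption 1 hold. For all large $N$ and all $1\le m\le\log N$,*

$$
R_{N,m}\asymp\frac{m^{1/r}}{\min\{m,(\log N)/m\}}\,N^{-\frac{2m}{2m+1}},\qquad
R^{\rm spl}_{N,m}\asymp m^{1/r}N^{-\frac{2m}{2m+1}}. \tag{11}
$$

*For $m\ge\log N$, both risks are $\asymp T_N/N$. The implied constants and the threshold for $N$ depend only on $f$.*

**Proof.** See Appendix. ■

The advantage over B-splines is thus largest at $m\asymp\sqrt{\log N}$, where it is of order $\sqrt{\log N}$. Moreover, no generator attains the rate $T_N/N$ with $m=o(\log N)$.

**Remark 2.** Suppose that $f$ has bounded variation, as it does in CKN. Then Propositions 2.2–2.4 remain true with the supremum over origins in place of the average. The lower bounds carry over at once. The upper bounds follow from (5), since each proof also bounds $\tau(h)$.

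## 3. GENERATOR AND BANDWIDTH SELECTION

### 3.1. Normal Reference

For normal data, $q_m$ is a scaled Hermite polynomial and $\Delta_m/\|f^{(m)}\|_2^2=m!/(2m-1)!!$. Table 1 evaluates the resulting gains.

TABLE 1. Limiting ratio of the optimal MISE to earlier benchmarks

| $p$ | To best B-spline risk, any $f\in H^{p+1}$ | To best B-spline risk, normal $f$ | To minimum of (1), normal $f$ |
|---|---|---|---|
| 1 | $<1$ | 0.92 | 0.47 |
| 2 | $<0.85$ | 0.74 | 0.17 |
| 3 | $<0.72$ | 0.61 | 0.08 |

### 3.2. Plug-in Method

Reserve $n=\lceil\sqrt N\rceil$ observations, and let $\phi_n$ be their empirical characteristic function. Compute $q_m$ and $\Delta_m$ with $\sigma$ replaced by

$$
d\sigma_n(\xi)=|\phi_n(\xi)|^2\,\mathbb 1\{|\xi|\le\log N\}\,d\xi/2\pi .
$$

Take the bandwidth to be the larger of (8) and $1/N$, and take the generator from (6). Apply (3) to the remaining observations with a uniformly distributed origin, and call the result $\check f$.

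PROPOSITION 3.1. *For fixed $m$ and every density $f\in H^m$, we have $\mathbb E\|\check f-f\|_2^2/R_{N,m}\to1$. If $f$ has bounded variation, then $\limsup\mathbb E\|\check f-f\|_2^2/R_{N,m}\le1$ also holds with any fixed origin.*

**Proof.** See Appendix. ■

## 4. CONCLUSIONS AND FUTURE RESEARCH

We have determined the best risk available to a bi-orthogonal estimator with a prescribed overlap. The constant is exact at a fixed order. Under Assumption 1, the rate is exact at all orders, and so is the constant at logarithmic order.

Several questions remain. We have no closed form for $C_r$, and we do not claim that the thresholds in Proposition 2.3(iii) are the smallest possible. The constant for $1\ll m\ll\log N$ is undetermined. Data-driven tuning at a growing order and the multivariate case are also open.

## APPENDIX A: Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line. We repeatedly use

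$$
\frac{E_\varphi(\omega)}{1-E_\varphi(\omega)}=\sum_{k\ne0}\Big|\frac{\hat\varphi(\omega+2\pi k)}{\hat\varphi(\omega)}\Big|^2. \tag{A.1}
$$

For the B-spline, the terms are $|\omega/(\omega+2\pi k)|^{2m}$. Hence, with an absolute constant $K$,

$$
\frac12\Big(\frac{|\omega|}{2\pi-|\omega|}\Big)^{2m}\le E_{\varphi^{[p]}}(\omega)\le K\Big(\frac{|\omega|}{2\pi-|\omega|}\Big)^{2m},\qquad|\omega|\le\pi. \tag{A.2}
$$

**Proof of Proposition 2.1.** Let $P$ be the orthogonal projection onto $\mathcal M$. Summing the variances of the coefficients gives

$$
\mathbb E\|\bar f-f\|_2^2=\|f-Pf\|_2^2+\frac1N\Big(\int\varphi^\perp(y)^2\sum_kf(x_1+h(y+k))\,dy-\|Pf\|_2^2\Big).
$$

The inner sum has average $1/h$ over $x_1$, and it differs from $1/h$ by at most $\mathrm{TV}(f)$. By Plancherel's theorem, the average of $\|Pf\|_2^2=\sum_k\langle f,\varphi_k^\perp\rangle^2$ is $\int(1-E_\varphi(h\xi))\,d\sigma$. This proves (4).

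For (5), write $f=f_1+f_2$, where $\hat f_1$ is the restriction of $\hat f$ to $[-\pi/h,\pi/h]$. The numbers $\langle f_1,\varphi_k^\perp\rangle$ are Fourier coefficients on that interval. Parseval's identity therefore gives, for every origin,

$$
\|f_1-Pf_1\|_2^2=\int_{|\xi|\le\pi/h}E_\varphi(h\xi)\,d\sigma\le B(\varphi,h).
$$

Finally, $\|f_2-Pf_2\|_2^2\le\tau(h)$. ■

The lower bounds below logarithmic order rest on a dimension count, as in the theory of widths (Pinkus, 1985). Let $e_\omega(x)=e^{i\omega x}$, and set

$$
D_d(w)=\inf_S\int\operatorname{dist}^2(e_{w\xi},S)\,d\sigma(\xi),
$$

where $S$ ranges over subspaces of the complex space $L^2[0,1]$ of dimension at most $d$.

LEMMA A.1. *For $\varphi\in\mathcal G_m$ and integers $n,j\ge1$,*

$$
B(\varphi,h)\ge D_{m+n-1}(nh),\qquad D_d(w)\ge D_d(w/j),\qquad D_d(w)\ge\inf_v\int|\langle e_{w\xi},v\rangle|^2d\sigma .
$$

*The infimum is over polynomials $v$ of degree at most $d$ with unit norm in $L^2[0,1]$.*

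**Proof.** Translation does not affect $E_\varphi$, so assume that $\varphi$ is supported in $[0,m]$. Let $s_\omega(x)=\sum_ke^{ik\omega}\varphi(x-k)$. The function $s_\omega e_{-\omega}$ has period one, and its Fourier coefficients are $\overline{\hat\varphi(\omega+2\pi k)}$. Consequently,

$$
E_\varphi(\omega)=\min_{a\in\mathbb C}\frac1n\int_0^n|e_\omega-as_\omega|^2 .
$$

Only $m+n-1$ shifts of $\varphi$ meet $(0,n)$. Rescaling this interval gives the first inequality.

For the second, divide $[0,1]$ into $j$ equal pieces. After rescaling any piece, $e_{w\xi}$ becomes a unimodular multiple of $e_{w\xi/j}$, and $S$ restricts to a space of dimension at most $d$.

For the third, note that some $v$ is orthogonal to $S$. ■

**Proof of Proposition 2.2.** *Upper bound.* Integration by parts and the symmetry of $\mathcal L$ about $1/2$ give

$$
\Big|\int_0^1\mathcal L(x)e^{2\pi ikx}dx\Big|=\frac{|Q_m(2\pi k)|}{|2\pi k|^m},\qquad k\ne0 .
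$$

Since $\int_0^1\mathcal L=0$, it follows that $\sum_{k\ne0}Q_m(2\pi k)^2(2\pi k)^{-2m}=\gamma_m^2$. Also $Q_m(0)=1$.

Consider (6) with the zeros of any monic polynomial $q$ of degree $m$ whose zeros are real, symmetric, and confined to a fixed bounded set. The transform is real, even, of exponential type $m/2$, and $O(1/|\omega|)$. By the Paley–Wiener theorem, the generator is in $\mathcal G_m$. It is bounded, being a combination of derivatives of order less than $m$ of an exponential B-spline.

For small $h$ we have $\Phi>0$ on $[-\pi,\pi]$. Indeed, the transform is nonzero at each $h\xi_j$. At any other point $\omega$, it vanishes at $\omega+2\pi k$ for only finitely many $k$. Thus the generator is regular.

Put $W(\omega)=\prod_j(\omega-h\xi_j)$. The sine factors cancel in (A.1), so

$$
E(\omega)\le\frac{W(\omega)^2}{Q_m(\omega)^2}\sum_{k\ne0}\frac{Q_m(\omega+2\pi k)^2}{W(\omega+2\pi k)^2}.
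$$

Given $\eta>0$, there is therefore a $\delta>0$ such that $E(\omega)\le(\gamma_m^2+\eta)W(\omega)^2$ for $|\omega|\le\delta$ and small $h$. We have $W(h\xi)=h^mq(\xi)$. Since $f\in H^m$, we also have $\sigma\{|\xi|>\delta/h\}=o(h^{2m})$. Uniformly in $q$, we obtain

$$
B\le h^{2m}\Big(\gamma_m^2\int q^2d\sigma+o(1)\Big),\qquad\tau(h)=o(h^{2m}). \tag{A.3}
$$

Taking $q=q_m$ and $h=h^*$ in (4) gives the upper bound in (7).

*Lower bound.* We claim that

$$
\liminf_{h\to0}h^{-2m}D_m(h)\ge\gamma_m^2\Delta_m. \tag{A.4}
$$

For $v$ as in Lemma A.1 with $d=m$, let $a_j=\langle x^j/j!,v\rangle$. The Taylor remainder of order $m$ for $e^{iy}$ is at most $|y|^m\min\{2,|y|\}$. Dominated convergence gives

$$
\langle e_{h\xi},v\rangle=\sum_{j=0}^ma_j(ih\xi)^j+o(h^m)\quad\text{in }L^2(\sigma),
$$

uniformly in $v$. It suffices to consider sequences $(h,v)$ along which the left side has norm $O(h^m)$.

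All norms on polynomials of degree at most $m$ are equivalent, so $a_jh^j=O(h^m)$ along such a sequence. Thus $a_j\to0$ for $j<m$, and the component of $v$ of degree less than $m$ tends to zero. It follows that $|a_m|\to\gamma_m$. By the definition of $\Delta_m$, the polynomial on the right has squared norm at least $|a_m|^2h^{2m}\Delta_m$. This proves (A.4).

Lemma A.1 and (A.4) show that $D_m$ is bounded away from zero on every half-line $[h_0,\infty)$. Nearly optimal bandwidths therefore tend to zero. Their risk is at least

$$
\frac1{Nh}+(\gamma_m^2\Delta_m-o(1))h^{2m}-\frac{\|f\|_2^2}N .
$$

Minimizing over $h$ proves (i) and (ii).

*Comparison.* For the B-spline, (A.1), (A.2) and dominated convergence give $B\sim\bar C_p\|f^{(m)}\|_2^2h^{2m}$, and (9) follows. The number $\bar C_p$ is the squared $L^2[0,1]$ norm of the $m$th Bernoulli polynomial divided by $m!$. Hence $\gamma_m^2\le\bar C_p$, by the minimality of $\mathcal L$. For $m\ge2$, the monomial $\xi^m$ is not orthogonal to $\xi^{m-2}$ in $L^2(\sigma)$, so $\Delta_m<\|f^{(m)}\|_2^2$. The final assertion follows from Stirling's formula. ■

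The next three lemmas concern logarithmic order. They use classical properties of entire and harmonic functions (Koosis, 1988; Ransford, 1995). The separation argument in Lemma A.3 is modeled on the duality between subharmonic functions and Jensen measures. Let $P_y$ denote the Poisson kernel of the upper half-plane.

LEMMA A.2. *Let $\nu$ be admissible.*

(*i*) *There is a function $v$ with $0\le v\le1$ and $\int v\le2\pi$ such that, for bounded continuous $u$,*

$$
\int u\,d(\bar\nu-\nu)=\lim_{y\downarrow0}\frac1{\pi y}\int v\,(u-P_y*u)\,dx. \tag{A.5}
$$

(*ii*) *If $\bar\nu$ has a bounded density, then every $\varphi\in\mathcal G_m$ satisfies*

$$
\int\log\frac{1-E_\varphi}{E_\varphi}\,d\bar\nu\le2m. \tag{A.6}
$$

**Proof.** The function $V$ is harmonic in the upper half-plane and lies between zero and one. It is thus the Poisson integral of a boundary function $v$ with $0\le v\le1$. Since $\int V(x+iy)\,dx\le2\pi$, Fatou's lemma gives $\int v\le2\pi$.

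Let $k_y(x)=\frac12\log(1+y^2/x^2)$, which has integral $\pi y$. From the definition of $V$,

$$
V(x+i\varepsilon)-V(x+iy)=(k_y-k_\varepsilon)*(\bar\nu-\nu)(x).
$$

Letting $\varepsilon\downarrow0$ yields $v-P_y*v=k_y*(\bar\nu-\nu)$ almost everywhere. Integrate this against $u$. Since $k_y/(\pi y)$ is an approximate identity, (A.5) follows.

For (ii), let $u=\log|\hat\varphi|$. The logarithm of the modulus of a bounded holomorphic function in a half-plane is at most the Poisson integral of its boundary values. Apply this to $e^{imz/2}\hat\varphi(z)$ in $\Im z>0$, and to $e^{-imz/2}\hat\varphi(z)$ in $\Im z<y/2$. Combining the two bounds gives

$$
u\le my/2+P_y*u\quad\text{on }\mathbb R .
$$

The bounded continuous function $u_j=\max\{u,-j\}$ satisfies the same inequality. By (A.5), $\int u_j\,d\bar\nu\le m+\int u_j\,d\nu$. Let $j\to\infty$, noting that $u\in L^1(\bar\nu)$. To conclude, use $2u(t)\le\log(\Phi-|\hat\varphi|^2)(\bar t)$ for $t\in F$. ■

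LEMMA A.3. *Let $\lambda>C_r(\Omega)$. For every large $m$, there is a regular $\varphi\in\mathcal G_m$, forming a partition of unity, such that*

$$
E_\varphi(\omega)\le K\exp\{-2m\,g_\Omega(\omega)/\lambda\},\qquad\omega\in I. \tag{A.7}
$$

*The constant $K$ does not depend on $m$.*

**Proof.** Consider pairs $(\psi,\ell)$, where $\ell>0$ and $\psi\in L^2$ is real, even, supported in $[-\ell/2,\ell/2]$, and has $\hat\psi>0$ on $\mathbb R$. To each pair associate

$$
w(t)=\log\frac{\hat\psi(t)}{\hat\psi(\bar t)}+\frac\ell\lambda\,g_\Omega(\bar t),\qquad t\in F .
$$

Each $w$ is even and continuous, and tends to $-\infty$ at infinity. Convolution of the functions $\psi$ shows that this family is closed under addition.

Suppose that some $w$ is nonpositive. Take $\varphi=\varphi^{[0]}\star\psi^{\star n}$ with $n=\lfloor(m-1)/\ell\rfloor$, normalized to have integral one. This generator is regular and forms a partition of unity. The $k$th term of (A.1) is at most $|\omega/(\omega+2\pi k)|^2e^{-2n\ell g_\Omega(\omega)/\lambda}$, which proves (A.7).

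It remains to rule out the case in which every $w$ has a positive maximum. In that case, so does every finite combination of the $w$ with positive rational coefficients. Each $w$ is bounded above, so approximating coefficients from above shows that every convex combination has a nonnegative supremum.

Given $w_1,\dots,w_n$ and $\varepsilon>0$, the convex hull of $\{(w_1(t),\dots,w_n(t)):t\in F\}$ must then meet $(-\varepsilon,\infty)^n$. Otherwise, a separating hyperplane would give a convex combination that is at most $-\varepsilon$ everywhere. Hence some probability measure has $\int w_i\,d\nu\ge-\varepsilon$ for all $i\le n$.

With $w(\infty)=-\infty$, each $w$ is upper semicontinuous on the compact space $F\cup\{\infty\}$. Weak compactness now gives one probability measure $\nu$ with $\int w\,d\nu\ge0$ for all $w$. It has no mass at infinity, and we may symmetrize it. With $a=\lambda^{-1}\int g_\Omega\,d\bar\nu$, every pair satisfies

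$$
\int\log\frac{\hat\psi(\bar t)}{\hat\psi(t)}\,d\nu(t)\le\ell a. \tag{A.8}
$$

We apply (A.8) to three choices of $\hat\psi$. The second and third are permitted by the Paley–Wiener theorem.

First take $s(\omega)=6(\omega-\sin\omega)/\omega^3$, the transform of $\frac32(1-|x|)_+^2$. It satisfies $0<s\le1$ and $s(\omega)\sim6/\omega^2$. Thus (A.8) gives $\int\log|t|\,d\nu<\infty$.

Next, for nonreal $z$, let $\Pi_z(\omega)=(\omega^2-z^2)(\omega^2-\bar z^2)$, where $\bar z$ is the complex conjugate. By symmetry,

$$
\int\log\frac{\Pi_z(\bar t)}{\Pi_z(t)}\,d\nu=-4V(z).
$$

Take $\hat\psi(\omega)=\Pi_z(\omega)s(\varepsilon\omega)^3$, for which $\ell=6\varepsilon$. We obtain $-4V(z)+3\int\log s(\varepsilon\bar t)\,d\nu\le6\varepsilon a$. Letting $\varepsilon\downarrow0$ shows that $V(z)\ge0$.

Finally take

$$
\hat\psi(\omega)=\frac{(\cos\omega-\cos z)(\cos\omega-\cos\bar z)}{\prod_{|k|\le n}\Pi_{z+2\pi k}(\omega)},\qquad\ell=4 .
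$$

This function is entire and positive on $\mathbb R$. Its periodic numerator cancels in (A.8), leaving $\sum_{|k|\le n}V(z+2\pi k)\le a$ for every $n$.

If $a=0$, then $V=0$, and (A.5) gives $\nu=\bar\nu$. This is impossible because their supports are disjoint. Hence $\nu/a$ is admissible, and $C_r(\Omega)\ge a^{-1}\int g_\Omega\,d\bar\nu=\lambda$. This contradicts the choice of $\lambda$. ■

LEMMA A.4. *Let $G$ be entire with $|G(z)|\le e^{m|\Im z|}$. If $|G(\omega_0)|\ge e^{-Am}$ for some $\omega_0\in[-\pi,\pi]$, then $\|\log|G|\|_{L^2[-\pi,\pi]}\le K(1+A)m$, where $K$ is absolute.*

**Proof.** On the disc $|z-\omega_0|<4\pi$, the function $4\pi m-\log|G|$ is nonnegative and superharmonic. Its value at the center is at most $(4\pi+A)m$. By the Riesz decomposition, it is a nonnegative harmonic function plus a sum of Green functions.

Each summand has $L^2[-\pi,\pi]$ norm at most an absolute constant times its value at the center. This follows from Harnack's inequality for the harmonic part and for poles near the boundary, and from square integrability of the logarithm for the other poles. Summing proves the lemma. ■

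**Proof of Proposition 2.3.** *Step 1: the constants.* For admissible $\nu$, let $y\downarrow0$ in $V(iy)\le1$. Fatou's lemma and $|t|\ge2\pi-|\bar t|$ give

$$
\int\log(2\pi/|\omega|-1)\,d\bar\nu(\omega)\le1. \tag{A.9}
$$

Hence $C_r(\Omega)\le C_r^{\rm spl}(\Omega)\le1/\log(2\pi/\Omega-1)$. This proves the inequalities in (i).

By (A.9), $\bar\nu([-\delta,\delta])\to0$ as $\delta\to0$, uniformly in $\nu$. If $\Omega'>\Omega$, an $\Omega$-admissible measure is $\Omega'$-admissible, and $g_{\Omega'}-g_\Omega$ is a positive multiple of $|\omega|^r$. Applying these facts to nearly maximizing measures shows that $C_r(\Omega')>C_r(\Omega)$ whenever $C_r(\Omega)>0$. Consequently, $C_r(\Omega)<2\kappa$ for every $\Omega<\Omega_r(\kappa)$. The corresponding statement holds for $C_r^{\rm spl}$, whose defining supremum is attained at an interior point.

*Step 2: upper bounds.* Choose

$$
\Omega_0<\Omega<\Omega_r(\kappa),\qquad C_r(\Omega)<\lambda<2\kappa,\qquad1<\theta<\min\{2\kappa/\lambda,(\Omega/\Omega_0)^r\}.
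$$

Use the generator of Lemma A.3 with $h=\Omega_0/T_N$. For large $N$, (A.7) and Assumption 1 give

$$
E_\varphi(\omega)\le KN^{-\theta g_\Omega(\omega)}\ \text{ on }I,\qquad|\hat f(\omega/h)|^2\le KN^{-\theta|\omega/\Omega|^r}\ \text{ on }\mathbb R .
$$

Thus $B+\tau=O(T_NN^{-\theta})=o(1/N)$, and the risk is asymptotic to $T_N/(\Omega_0N)$. Let $\Omega_0\uparrow\Omega_r(\kappa)$. The same argument applies to B-splines, because (A.2) gives (A.7) whenever $\lambda>C_r^{\rm spl}(\Omega)$.

*Step 3: lower bounds.* Take nearly optimal pairs $(\varphi_N,h_N)$, and write $E_N=E_{\varphi_N}$ and $\Omega_N=h_NT_N$. Step 2 and (4) imply that $\Omega_N$ is bounded away from zero and that

$$
\int_{-1}^1|\hat f(T_Nx)|^2E_N(\Omega_Nx)\,dx=O(1/N).
$$

By Assumption 1 and Markov's inequality, for each $\eta>0$,

$$
E_N(\Omega_Nx)\le N^{-(1-|x|^r)+\eta} \tag{A.10}
$$

outside a subset of $[-1,1]$ whose measure tends to zero. In particular, $E_N(\Omega_N\,\cdot)\to0$ in measure on $[-1,1]$. Since $\int_{\mathbb R}(1-E_N(\Omega_Nx))\,dx=2\pi/\Omega_N$, we conclude that $\limsup\Omega_N\le\pi$.

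Pass to a subsequence along which $\Omega_N\to\Omega^*\in(0,\pi]$. By (4), it suffices to prove $\Omega^*\le\Omega_r(\kappa)$. This is immediate if $\kappa=\infty$, so assume $\kappa<\infty$.

Fix $\Omega<\Omega'<\Omega^*$ and an $\Omega$-admissible measure $\nu$. Convolve $\nu$ with the uniform law on $[-\delta,\delta]$, where $0<\delta<\Omega'-\Omega$. The resulting measure $\nu_\delta$ is $\Omega'$-admissible, and $\bar\nu_\delta$ has a bounded density. By (A.10), for small $\eta$ there are sets $S_N\subset[-\Omega',\Omega']$ with $|S_N|\to0$ such that, on the rest of this interval,

$$
E_N\le\tfrac12,\qquad\log\frac{1-E_N}{E_N}\ge(g_{\Omega^*}-2\eta)\log N. \tag{A.11}
$$

To control the exceptional set, normalize $\varphi_N$ so that $\max\Phi=1$. Then $\Phi$ and $\hat\varphi_N$ are bounded by one on $\mathbb R$ and have exponential type at most $m$. Both therefore satisfy the growth bound of Lemma A.4. That lemma, applied to $\Phi$, gives a point of $[-\Omega',\Omega']\setminus S_N$ where $\Phi\ge e^{-Km}$. At this point $|\hat\varphi_N|^2\ge\Phi/2$, so the lemma also applies to $\hat\varphi_N$. Since $(1-E_N)/E_N\ge|\hat\varphi_N|^2$, the Cauchy–Schwarz inequality yields

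$$
\int_{S_N}\log\frac{1-E_N}{E_N}\,d\bar\nu_\delta\ge-Km|S_N|^{1/2}=-o(\log N).
$$

Combine this with (A.11) and (A.6), and divide by $\log N$. In the limit, $\int(g_{\Omega^*}-2\eta)\,d\bar\nu_\delta\le2\kappa$. Letting $\eta,\delta\downarrow0$ gives $\int g_\Omega\,d\bar\nu\le2\kappa$. Hence $C_r(\Omega)\le2\kappa$ for all $\Omega<\Omega^*$, as required.

For B-splines, (A.2) and (A.10) give $g_{\Omega^*}(\omega)\le2\kappa\log(2\pi/\omega-1)$ on $(0,\Omega^*)$. Thus $\Omega^*\le\Omega_r^{\rm spl}(\kappa)$, which completes (i).

*Step 4: thresholds.* We have $\Omega_r^{\rm spl}(\kappa)=\pi$ exactly when $1-x^r\le2\kappa\log(2/x-1)$ on $(0,1)$. For $r\ge1$,

$$
1-x^r\le r(1-x),\qquad\log(2/x-1)\ge2(1-x),
$$

and both bounds are asymptotically exact as $x\uparrow1$. This proves (ii).

For (iii), use (A.5) with $u=(g_\Omega)_+$, which vanishes on $F$. For $r=1,2$ we have $u\in H^1$. Thus $(u-P_y*u)/y\to|D|u$ in $L^2$, where $|D|$ is the Fourier multiplier $|\xi|$. Since $0\le v\le1$,

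$$
C_r(\Omega)\le\frac1\pi\int(|D|u)_+\,dx .
$$

The right side is invariant under dilation, so we may evaluate it with $\Omega=1$.

For $r=2$, we have $\pi|D|u=4-2x\log|(1+x)/(1-x)|$. This is positive exactly when $|x|<x_0$, where $x_0\in(0.82,1)$ solves $x_0\log\frac{1+x_0}{1-x_0}=2$. An antiderivative is $(1-x^2)\log|(1+x)/(1-x)|+2x$. Hence $C_2\le4/(\pi^2x_0)<1/2$.

For $r=1$, we have $\pi|D|u=\log|(1-x^2)/x^2|$, which is positive exactly when $|x|<1/\sqrt2$. Hence $C_1\le4\pi^{-2}\log(1+\sqrt2)<0.36$. ■

LEMMA A.5. *Let Assumption 1 hold. Put $T=m^{1/r}$, $\varepsilon=hT$, $L=\log(1/\varepsilon)$, and $M=\min\{m,L\}$. There are positive constants $c$, $K$ and $\varepsilon_0<1/e$, depending only on $f$, with the following properties.*

(*i*) *If $\varepsilon\le\varepsilon_0$, then $B(\varphi,h)\ge(c\varepsilon/M)^{2m}$ for every $\varphi\in\mathcal G_m$. If $\varepsilon>\varepsilon_0$, then $B(\varphi,h)\ge c^m$.*

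(*ii*) *If $\varepsilon\le\varepsilon_0$, some regular $\varphi\in\mathcal G_m$ has $B(\varphi,h)+\tau(h)\le(K\varepsilon/M)^{2m}$.*

(*iii*) *For the B-spline, the bounds in* (*i*) *and* (*ii*) *hold with $M$ replaced by one.*

**Proof.** Assumption 1 and the continuity of $\hat f$ at zero imply two facts. First,

$$
\int\xi^{2j}d\sigma\le(Kj^{1/r})^{2j},\qquad j\ge1. \tag{A.12}
$$

Second, for all $m\ge1$, the set $U=\{|x|\le1:|\hat f(Tx)|\ge e^{-Km}\}$ has measure at least some $\alpha>0$. Together with (A.2), they prove (iii) for $\varepsilon\le\varepsilon_0$. The case $\varepsilon>\varepsilon_0$ is contained in (i).

(i) Let $d\ge m$, and let $v$ be a polynomial of unit norm and degree at most $d$. Expansion in Legendre polynomials shows that the absolute values of its coefficients sum to at most $K^d$. Since $\langle v,v\rangle=1$, some $j\le d$ has $|\langle x^j,v\rangle|\ge K^{-d}$.

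For $0<\eta\le d$, consider the function $x\mapsto\langle e_{\eta x},v\rangle$. Its Taylor polynomial of degree $2d$ has a coefficient of modulus at least $K^{-d}\eta^j/j!\ge(\eta/Kd)^d$. The Taylor remainder on $[-1,1]$ is at most $(2\eta/d)^{2d}$.

We use the following consequence of the Remez inequality (Borwein and Erdélyi, 1995). If $U\subset[-1,1]$ has measure at least $\alpha$, then every coefficient of a polynomial of degree at most $2d$ is bounded by $K(\alpha)^d$ times its $L^2(U)$ norm. It follows that our function has $L^2(U)$ norm at least $(c\eta/d)^d$, provided that $\eta/d\le\varepsilon_0$ with $\varepsilon_0$ small. Take $\eta=wT$, and use Lemma A.1 and the definition of $U$. This gives

$$
D_d(w)\ge(c\,wT/d)^{2d}\qquad\text{whenever }d\ge m\text{ and }wT\le\varepsilon_0d. \tag{A.13}
$$

If $\varepsilon\le\varepsilon_0$, take $n=\lceil m/L\rceil$, $d=m+n-1$, and $w=nh$. Then $1/(2M)\le n/d\le1$ and $d\le m+m/L$. Lemma A.1 and (A.13) yield

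$$
B\ge(c\varepsilon/M)^{2m}(c\varepsilon/L)^{2m/L}.
$$

Since $(\varepsilon/L)^{1/L}\ge e^{-2}$, this is the first bound.

If $\varepsilon>\varepsilon_0$, choose an integer $j$ with $\varepsilon/j\in(\varepsilon_0/2,\varepsilon_0]$. Then $B\ge D_{2m-1}(mh/j)\ge c^m$ by the same two results.

(ii) If $M<16$, the B-spline suffices. Otherwise, put $J=\lfloor M/16\rfloor$ and

$$
n_j=\Big\lceil\frac{2m}L\log\frac Jj\Big\rceil,\qquad Q(\omega)=\prod_{j=1}^J\Big(1-\frac{\omega^2}{(2\pi j)^2}\Big)^{n_j},\qquad\hat\varphi(\omega)=Q(\omega)\operatorname{sinc}^m\frac\omega2 .
$$

The inequalities $\sum_j\log(J/j)\le J$ and $\sum_j\log^2(J/j)\le2J$ give

$$
\deg Q\le2J+\frac{4mJ}L<m,\qquad2\sum_jn_j\log\frac Jj\le2J+\frac{8mJ}L\le m .
$$

Thus $\varphi\in\mathcal G_m$. It forms a partition of unity, and it is regular because $\hat\varphi$ has no zero in $[-\pi,\pi]$.

Let $|\omega|\le\sqrt\varepsilon$, so that $Q(\omega)\ge2^{-m}$. For $k\ge1$, we bound the factors of $Q(\omega+2\pi k)$ before raising them to the powers $n_j$. The $j$th factor has modulus at most $(2\max\{k,J\}/j)^2$. If $k\le J$, the $k$th factor is also at most $\sqrt\varepsilon$, and $\varepsilon^{n_k/2}\le(k/J)^m$. Consequently,

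$$
|Q(\omega+2\pi k)|\le\begin{cases}(2ek/J)^m,&k\le J,\\ e^m(2k/J)^{m-1},&k>J.\end{cases}
$$

Since $|\omega+2\pi k|\ge\pi k$, both cases give

$$
\frac{|Q(\omega+2\pi k)|}{|\omega+2\pi k|^m}\le(2/J)^m\min\{1,J/k\}.
$$

Negative $k$ are handled by symmetry. By (A.1), for $|\omega|\le\sqrt\varepsilon$,

$$
E_\varphi(\omega)\le4J(4|\omega|/J)^{2m}\le(K|\omega|/M)^{2m}.
$$

By (A.12), these frequencies contribute at most $(K\varepsilon/M)^{2m}$ to $B$. For the remaining frequencies and for $\tau(h)$, Markov's inequality and (A.12) with $j=4m$ give

$$
\sigma\{|\xi|>\sqrt\varepsilon/h\}\le(K\varepsilon^2)^{2m}\le(K\varepsilon/M)^{2m}. \qquad ■
$$

**Proof of Proposition 2.4.** Put $\Lambda=(\log N)/m$, and let $\Lambda_0$ be a large constant depending on $f$. If $\Lambda\le\Lambda_0$, Proposition 2.3 applied along subsequences shows that both risks are uniformly $\asymp T_N/N$. This proves the claims in that range.

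Suppose that $\Lambda>\Lambda_0$, and use the notation of Lemma A.5. Set

$$
M_*=\min\{m,\Lambda\},\qquad\varepsilon_*=M_*N^{-\frac1{2m+1}},\qquad\rho=\frac T{N\varepsilon_*}.
$$

Then $\rho$ is the first rate in (11), and $\Lambda/4\le\log(1/\varepsilon_*)\le\Lambda/2$. Moreover, $N\rho\ge Te^{\Lambda/4}\to\infty$ uniformly, because $m\Lambda=\log N$. Terms of order $1/N$ are therefore negligible. The variance term in (4) is $1/(Nh)=\rho\,\varepsilon_*/\varepsilon$.

For the upper bound, take $\varepsilon=\theta\varepsilon_*$ with a sufficiently small constant $\theta\le1$. Then $\varepsilon\le\varepsilon_0$ and $M\ge M_*/4$. Lemma A.5(ii) gives

$$
B+\tau\le4^{-m}N^{-\frac{2m}{2m+1}}\le\rho .
$$

Hence the risk is $O(\rho)$.

For the lower bound, fix a sufficiently large constant $\Theta\ge1$ and distinguish three cases.

- If $\varepsilon\le\Theta\varepsilon_*$, the variance term is at least $\rho/\Theta$.
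- If $\Theta\varepsilon_*<\varepsilon\le\varepsilon_0$, then $M\le M_*$. Lemma A.5(i) gives $B\ge4^mN^{-2m/(2m+1)}\ge c\rho$.
- If $\varepsilon>\varepsilon_0$, then $B\ge c^m\ge N^{-1/2}$, provided that $\Lambda_0$ is large. This exceeds $\rho\le(\log N)^{1/r}N^{-2/3}$ for large $N$.

For B-splines, repeat the argument with $M=M_*=1$, using Lemma A.5(iii). ■

**Proof of Proposition 3.1.** Let $T=\log N$, and let $\mathcal A$ be the event $\|\phi_n-\hat f\|_{L^2[-T,T]}\le n^{-1/4}$. This norm has mean at most $\sqrt{2T/n}$. Changing one observation alters it by at most $2\sqrt{2T}/n$. The bounded differences inequality gives

$$
\mathbb P(\mathcal A^c)\le\exp(-c\sqrt n/T)=o(1/N).
$$

On $\mathcal A$, each moment of $\sigma_n$ of order at most $2m$ differs from that of $\sigma$ by at most

$$
KT^{2m}n^{-1/4}+\int_{|\xi|>T}\xi^{2m}d\sigma=o(1).
$$

The moment matrix of $\sigma$ is positive definite. Therefore the estimated polynomial and its squared norm converge to $q_m$ and $\Delta_m$, uniformly on $\mathcal A$. The selected bandwidth is then $(1+o(1))h^*$.

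Condition on the reserved observations. By (A.3) and (4), with $N-n\sim N$ observations, the conditional risk on $\mathcal A$ is at most $(1+o(1))R_{N,m}$. On $\mathcal A^c$ it is bounded, because the bandwidth is at least $1/N$. This proves the upper bound.

With a random origin, the conditional risk is always at least $R_{N-n,m}\sim R_{N,m}$, which proves the lower bound. For a fixed origin, use (5) in place of (4) in the upper bound. ■
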